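\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title{A cubic lower bound and minimax rates for estimating\\ the sample maximum distribution under max-semistable tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moriyama (2021) estimated the distribution $F^m$ of the maximum of $m$ future observations from $n$ past ones, obtained the error $\sqrt{m/n}$ for a nonparametric plug-in estimator, and left the max-semistable case open. We determine how far this error can be reduced when the tail of $F$ is max-semistable up to a relative remainder of polynomial order $\rho$. The period, the affine normalization and the periodic component are unknown, and no smoothness is assumed. Tail probabilities fall by a ratio of at most $R$ in one period.

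Over all such tails with nonnegative extreme value index, the rate $\sqrt{m/n}$ is minimax for $m\le\min\{n,R^3(n/R^3)^{1/(2\rho+1)}\}$, with constants free of $R$, and $F^n$ can be estimated uniformly consistently if and only if $n/R^3\to\infty$. The cube becomes a square when the normalization is known to be a dilation about the origin. For fixed $R$ and index at least $\gamma>-1/2$, we find the minimax rate for every $m$, including $m$ far above $n$. One estimator attains it for all $m$ and $\gamma$. That estimator needs $R$, $\rho$ and the constant in the remainder.
\end{abstract}

\section{Introduction}

Some tails repeat their shape only on a discrete set of scales. This happens for geometric counts, for St.~Petersburg losses and for autoregressive processes with fractal marginals (Sterk 2024; Kern and Sterk 2026). The normalized maxima then have no limit law, and the usual basis for forecasting beyond the data is missing.

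Let $X_1,\dots,X_n$ be independent with distribution function $F$, and put $\bar F=1-F$. The target is the sample maximum distribution (SMD) $F^m$. Moriyama (2021) compared a fitted generalized extreme value distribution (PE) with the $m$th power of a kernel distribution estimator (NE), whose error is of order $\sqrt{m/n}$. That paper ends by noting that PE does not apply to max-semistable laws and proposing an extension to them. We ask whether NE can be improved for these laws, and by how much.

A nondegenerate distribution function $G=e^{-V}$ is \emph{max-semistable} if
$$V(Tx)=V(x)/r\quad\text{for all }x\in\mathbb R$$
for some \emph{ratio} $r>1$ and some map $Tx=ax+b$ with $a>0$. Its extreme value index is $\ln a/\ln r$. On one period $[x,Tx)$ the monotone function $V$ can have any shape, including jumps and flat parts. Fix $R\ge2$, $\rho>0$ and $K>0$.

\begin{assumption}
There is a max-semistable $G=e^{-V}$ with ratio $r\le R$ such that $W:=\min(V,1)$ satisfies
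$$W\exp(-KW^\rho)\le\bar F\le W\exp(KW^\rho)\quad\text{on }\mathbb R.$$
\end{assumption}

For $\gamma>-1/2$, the \emph{semistable class} $\mathcal S_\gamma$ consists of all $F$ that satisfy Assumption 1 with an index of at least $\gamma$. Thus $\mathcal S_0$ collects the Fr\'echet and Gumbel types. The \emph{log-periodic Hall class} $\mathcal H\subset\mathcal S_0$ consists of all $F$ that satisfy Assumption 1 with $Tx=ax$ for some $a>1$. For each class, the minimax risk is
$$\Delta_n(m):=\inf_{\widehat G}\sup_F\mathbb E\|\widehat G-F^m\|,$$
where $\|\cdot\|$ is the supremum norm and the infimum is over all estimators.

\begin{remark}
Assumption 1 holds for some $K$ whenever $r\le R$ and $\bar F=V\{1+O(V^\rho)\}$ as $V\to0$. It covers the Hall class of Moriyama (2021) with $\rho=\beta/\alpha$ and the bounded class with $\rho=\sigma/\mu$, but not the Weibull class with $\kappa\ne1$, in the notation of that paper. It also covers the geometric and St.~Petersburg laws, and von Mises' example $\bar F(x)=e^{-x-\sin x}$ simulated in Moriyama (2022).
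\end{remark}

Beirlant and Devroye (1999) and Novak (2010) showed that the law of the maximum of $n$ observations cannot be estimated consistently without assumptions. For tails close to a max-stable one, lower bounds for tail parameters were given by Hall and Welsh (1984), Drees (2001) and Novak (2014). Rates for tail probability estimators in that case are in Hall and Weissman (1997) and de Haan and Ferreira (2006, Section 4.4). The closest work on max-semistable tails is by Canto e Castro and coauthors. Canto e Castro, de Haan and Temido (2001) characterized them through the quantile function, and we also work with that function. Canto e Castro and Dias (2009, 2011) studied Pickands-type statistics for fitting the model. We know of no earlier minimax result for SMD in this model, and of no result on how the necessary sample size grows with the ratio.

Two ideas are borrowed. The lower bound uses Le Cam's two-point method, and it hides part of the difference between the two laws in the remainder, as Hall and Welsh (1984) did. The upper bound is guided by the theorem of Fine and Wilf (1965): continuous periodic functions that agree on an interval as long as the sum of their periods are identical. We need an approximate version for affine maps. These maps do not commute, and this turns out to cost a third period.

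Section 2 states the bounds and defines the estimator. Section 3 compares the resulting rates with that of NE, and Section 4 discusses what remains open. The auxiliary propositions and all proofs are in the Appendices.

\section{Minimax estimation of SMD}

Let $d=3$ for $\mathcal S_\gamma$ and $d=2$ for $\mathcal H$. Put
$$\varepsilon:=\min\bigl\{1,(R^d/n)^{\rho/(2\rho+1)}\bigr\},\qquad m_*:=n\varepsilon^2,\qquad J:=1+\frac{\ln(m/m_*)}{\ln R}.$$
For $y\ge1$ and $m\ge1$ define
$$q(y):=\begin{dcases}
y&\text{for $\mathcal H$, and for $\mathcal S_\gamma$ with }\gamma>0\\
y^2&\text{for }\mathcal S_0\\
R^{|\gamma|(y-1)}&\text{for $\mathcal S_\gamma$ with }\gamma<0,
\end{dcases}
\qquad
\psi_n(m):=\begin{dcases}
\sqrt{m/n}&\text{for }m\le m_*\\
\min\{1,\varepsilon q(J)\}&\text{for }m>m_*.
\end{dcases}$$
The letters $c,C,C_1,\dots$ denote positive constants. \emph{For $\mathcal S_0$ and $\mathcal H$ they depend only on $\rho$ and $K$. For $\mathcal S_\gamma$ with $\gamma\neq0$ they may also depend on $\gamma$ and $R$.}

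\begin{theorem}
For each of the classes $\mathcal H$ and $\mathcal S_\gamma$ $(\gamma>-1/2)$, all $n,m\ge1$ and every integer $k\ge0$ with $R^k\le m$,
$$\Delta_n(m)\ge c\min\left\{1,\ q(k+1)\sqrt{\frac{m}{nR^k}},\ q(k+1)\left(\frac{R^{k+d}}{m}\right)^{\rho}\right\}.$$
\end{theorem}

\begin{remark}
The proof uses two distributions with densities, and the loss at a single point $x$ where $3/8\le m\bar F(x)\le1$. The bound therefore also applies to pointwise estimation, as considered by Moriyama (2021). For $\mathcal S_0$ and $\mathcal H$ with $k=0$ and $m\le R^d/4$, both distributions satisfy $\bar F=W$ exactly. Hence the power $R^d$ is not caused by the remainder.
\end{remark}

The least favourable tails have one very narrow peak in each period. Two consecutive peaks determine $T$ accurately at one point only, and they do not locate the third peak to within its width. The first peak can have probability of order $R^{-1}$, and then the third has probability of order $R^{-3}$.

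We now construct an estimator that matches Theorem 1. For a nondecreasing function $P$, write
$$P\langle t,\eta\rangle:=[P(t-\eta),P(t+\eta)].$$
Let $F_n$ be the empirical distribution function. For $t>0$ let $Q_n(t):=X_{(\lceil n(1-e^{-t})\rceil)}$ be its quantile at tail probability $e^{-t}$. Put
$$\Lambda:=\ln R,\qquad v:=\ln m_*,\qquad u:=v-d\Lambda-1.$$
We look for an increasing affine map $\Phi$ and a shift $s$ that carry the empirical tail onto itself:
\begin{equation}\label{fit}
\Phi Q_n(t)\in Q_n\langle t+s,\eta\rangle\quad\text{for }u-2\le t\le u+(d-1)\Lambda+2.
\end{equation}
Here $s\in[\Lambda/2,\Lambda]\cap(\Lambda+n^{-1}\mathbb Z)$ and $\eta\in\{1/n,2/n,\dots,1\}$. For $\mathcal H$ we also require $\Phi(0)=0$. Given $(s,\eta)$, this is a finite system of linear inequalities in the coefficients of $\Phi$, so solutions can be chosen measurably. Let $(\widehat\Phi,\widehat s,\widehat\eta)$ be a solution with the least $\eta$, and define recursively
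$$\widetilde Q(t):=\begin{dcases}Q_n(t)&\text{for }0<t\le v\\ \widehat\Phi\,\widetilde Q(t-\widehat s)&\text{for }t>v.\end{dcases}$$
We use this construction only if $\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(\rho,K)$ is fixed in the proof. If $\varepsilon>\varepsilon_0$, or if \eqref{fit} has no solution, we set $\widetilde Q:=Q_n$. The estimator $\widetilde F$ is the distribution function of $\widetilde Q(Z)$ given the data, where $Z$ is an independent standard exponential variable. It depends on neither $m$ nor $\gamma$.

\begin{theorem}
For each of the classes $\mathcal H$ and $\mathcal S_\gamma$ $(\gamma>-1/2)$ and all $n,m\ge1$,
$$\sup_F\mathbb E\|\widetilde F^m-F^m\|\le C\psi_n(m).$$
Moreover, $\mathbb E\|F_n^m-F^m\|\le C\sqrt{m/n}$ for every distribution function $F$, with an absolute constant.
\end{theorem}

The two theorems give the minimax rate.

\begin{corol}
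For each of these classes, $\Delta_n(m)\asymp\psi_n(m)$ for all $n,m\ge1$, with constants that may depend on $R$. For $\mathcal S_0$ and $\mathcal H$, the following hold with constants free of $R$:
$$\Delta_n(m)\asymp\sqrt{m/n}\quad\text{for }m\le m_*,\qquad\qquad\max_{m'\le m}\Delta_n(m')\asymp\psi_n(m)\quad\text{for all }m.$$
\end{corol}

The next corollary gives the sample size at which semistability starts to help.

\begin{corol}
Fix $\rho$ and $K$, and let $R=R_n\ge2$ be any sequence. Then $\Delta_n(n)\to0$ for $\mathcal S_0$ if and only if $n/R^3\to\infty$, and for $\mathcal H$ if and only if $n/R^2\to\infty$. If $m\le n\le R^3$, the minimax risk over $\mathcal S_0$ has the same order $\sqrt{m/n}$ as the minimax risk over all distributions.
\end{corol}

\section{Comparative study on the SMD estimators}

In this section $R$ is fixed and $n\to\infty$, so that $m_*\asymp n^{1/(2\rho+1)}$. By Corollary 1, the rate $\sqrt{m/n}$ of NE is minimax if and only if $m=O(m_*)$. In that range the unsmoothed estimator $F_n^m$ already attains it. Table 1 spells out Corollary 1 for larger $m$. In every row, consistent estimation is possible for some $m$ of larger order than $n$.

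\begin{table}[h]
\caption{Minimax rates for $m\ge2m_*$ (to be truncated at 1) and ranges of uniform consistency}
$$\begin{array}{|l|c|c|}\hline
\text{class}&\Delta_n(m)&\Delta_n(m)\to0\text{ if and only if}\\\hline
\mathcal H,\ \mathcal S_\gamma\ (\gamma>0)&n^{-\rho/(2\rho+1)}\ln(m/m_*)&\ln m=o(n^{\rho/(2\rho+1)})\\
\mathcal S_0&n^{-\rho/(2\rho+1)}\ln^2(m/m_*)&\ln m=o(n^{\rho/(4\rho+2)})\\
\mathcal S_\gamma\ (-1/2<\gamma<0)&n^{-\rho/(2\rho+1)}(m/m_*)^{|\gamma|}&m=o(n^{(1+\rho/|\gamma|)/(2\rho+1)})\\\hline
\end{array}$$
\end{table}

For example, take $\rho=1$ and $m=n^{3/4}$, the longest forecast period in the simulations of Moriyama (2021). Then $\sqrt{m/n}=n^{-1/8}$, while the minimax rate is $n^{-1/3}\ln n$ on $\mathcal H$ and $n^{-1/3}(\ln n)^2$ on $\mathcal S_0$.

The three factors involving $m/m_*$ are the ones that arise when a generalized Pareto tail is fitted in a max-stable domain of attraction (de Haan and Ferreira 2006, Section 4.4). So an unknown period and an arbitrary periodic component leave those rates unchanged. Their cost appears in the dependence on $R$.

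\section{Conclusion and Discussion}

Under Assumption 1, the rate of NE cannot be improved up to the forecast period $m_*$. Beyond it, for fixed $R$, the optimal rate is attained by iterating an approximate affine symmetry of the empirical tail. In the worst case over $\mathcal S_0$, the sample must span three periods before $F^n$ can be estimated. Two periods are necessary and sufficient for $\mathcal H$.

Three points are not settled here. For $m$ between $m_*R^k$ and $m_*R^{k+1}$, our bounds for $\mathcal S_0$ and $\mathcal H$ at that single $m$ are shown to agree only within a factor $CR^\rho$, which is why a maximum over $m'$ appears in Corollary 1. For $\gamma\ne0$ we have not determined the dependence on $R$. Finally, the estimator does not adapt to unknown $R$, $\rho$ and $K$.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Beirlant, J. and Devroye, L. (1999). On the impossibility of estimating densities in the extreme tail. \emph{Statist. Probab. Lett.} 43, 57--64.
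\item Canto e Castro, L., de Haan, L. and Temido, M. G. (2001). Rarely observed sample maxima. \emph{Theory Probab. Appl.} 45, 658--662.
\item Canto e Castro, L. and Dias, S. (2009). Asymptotic distribution of certain statistics relevant to the fitting of max-semistable models. \emph{Port. Math.} 66, 401--412.
\item Canto e Castro, L. and Dias, S. (2011). Generalized Pickands' estimators for the tail index parameter and max-semistability. \emph{Extremes} 14, 429--449.
\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\item Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.
\item Fine, N. J. and Wilf, H. S. (1965). Uniqueness theorems for periodic functions. \emph{Proc. Amer. Math. Soc.} 16, 109--114.
\item Hall, P. and Weissman, I. (1997). On the estimation of extreme tail probabilities. \emph{Ann. Statist.} 25, 1311--1326.
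\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
\item Kern, P. and Sterk, A. (2026). Max-semistable extremal behavior of AR(1)-processes connected with Bernoulli convolutions. arXiv:2608.14155.
\item Moriyama, T. (2021). Parametric and nonparametric probability distribution estimators of sample maximum. arXiv:2111.03765.
\item Moriyama, T. (2022). A semiparametric probability distribution estimator of sample maximums. arXiv:2206.07268.
\item Novak, S. Y. (2010). Impossibility of consistent estimation of the distribution function of a sample maximum. \emph{Statistics} 44, 25--30.
\item Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. \emph{Bernoulli} 20, 979--989.
\item Sterk, A. E. (2024). Max-semistable extreme value laws for autoregressive processes with Cantor-like marginals. arXiv:2408.17058.
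\end{list}

\section*{Appendices: on approximate symmetries of a max-semistable tail}

Let $F$ belong to one of the classes, with $V$, $T$ and $r$ as in its definition. Replacing $(T,r)$ by a power, which does not change the index, we may suppose that $\ell:=\ln r\in(\Lambda/2,\Lambda]$. Put
$$Q(t):=\inf\{x:V(x)\le e^{-t}\},\qquad Q_F(t):=\inf\{x:\bar F(x)\le e^{-t}\}.$$
Both functions are nondecreasing, and $Q_F(t)=-\infty$ for $t\le0$. The function $Q$ is finite on $\mathbb R$ and satisfies $Q(t+\ell)=TQ(t)$. Define $\varphi(y):=1$, $y$ and $R^{|\gamma|y}$ in the three cases of the definition of $q$, respectively.

The first proposition says that an approximate symmetry observed over $d$ periods persists further out, with a controlled error.

\begin{proposition}
Let $\Phi$ be an increasing affine map, with $\Phi(0)=0$ in the case of $\mathcal H$. Let $s,u\in\mathbb R$ and $\delta>0$, and suppose that
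\begin{equation}\label{sym}
\Phi Q(t)\in Q\langle t+s,\delta\rangle\quad\text{for }u-1\le t\le u+(d-1)\Lambda+1.
\end{equation}
There is a constant $C_1$ such that, for every $y\ge1$ with $C_1\delta\varphi(y)\le1$,
$$\Phi Q(t)\in Q\langle t+s,C_1\delta\varphi(y)\rangle\quad\text{for }u\le t\le u+y\Lambda.$$
\end{proposition}

The second proposition converts errors in the argument $t$ into errors of SMD. Put $w(t):=\max(1,e^t/m)$.

\begin{proposition}
Let $F$ be any distribution function, let $\widetilde Q:(0,\infty)\to\mathbb R$ be measurable, and let $\widetilde F$ be the distribution function of $\widetilde Q(Z)$. Let $\zeta>0$, and suppose that $\widetilde Q(t)\in Q_F\langle t,\zeta w(t)\rangle$ for all $t>0$ with $\zeta w(t)\le1$. Then $\|\widetilde F^m-F^m\|\le C\zeta$ with an absolute constant $C$.
\end{proposition}

\section*{Appendices: Proofs}

\noindent\textbf{Proof of Proposition 1}

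Put $\Phi_j:=T^{-j}\Phi T^j$. These maps have the same slope, so $\Phi_1=\Phi+\kappa$ for some real $\kappa$. Since $\Phi_{j+1}=T^{-j}\Phi_1T^j=\Phi_j+\kappa a^{-j}$, we have
$$\Phi_j=\Phi+\kappa\sum_{i=0}^{j-1}a^{-i}.$$
For $\mathcal H$ the maps $\Phi$ and $T$ commute. Applying $T^j$ to \eqref{sym} on $[u,u+\ell]$ then proves the claim with $C_1=1$.

Now let $d=3$, and take $t\in[u-1,u+\ell+1]$. By \eqref{sym} at $t$ and at $t+\ell$, both $\Phi Q(t)$ and $\Phi_1Q(t)=T^{-1}\Phi Q(t+\ell)$ lie in $Q\langle t+s,\delta\rangle$. They differ by $\kappa$, so
\begin{equation}\label{comm}
Q(t+s+\delta)-Q(t+s-\delta)\ge|\kappa|\quad\text{for }u-1\le t\le u+\ell+1.
\end{equation}
Put $N_j:=\lceil\sum_{i<j}a^{-i}\rceil$ and $\delta_j:=(2N_j+1)\delta$, and suppose that $\delta_j\le1$. For $t\in[u,u+\ell]$, summing \eqref{comm} at the points $t+2i\delta$, $1\le i\le N_j$, gives
$$Q(t+s+\delta_j)\ge Q(t+s+\delta)+N_j|\kappa|\ge\Phi Q(t)+N_j|\kappa|\ge\Phi_jQ(t).$$
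The points $t-2i\delta$ give $Q(t+s-\delta_j)\le\Phi_jQ(t)$ in the same way. Applying $T^j$, we obtain
$$\Phi Q(t+j\ell)\in Q\langle t+j\ell+s,\delta_j\rangle\quad\text{for }u\le t\le u+\ell.$$
To cover $[u,u+y\Lambda]$ we need only those $j\ge0$ with $j\ell\le y\Lambda$. Since $a\ge e^{\gamma\ell}$ and $\ell>\Lambda/2$, the sum $\sum_{i<j}a^{-i}$ is then at most
$$\frac1{1-R^{-\gamma/2}}\quad(\gamma>0),\qquad2y\quad(\gamma=0),\qquad\frac{R^{|\gamma|y}}{R^{|\gamma|/2}-1}\quad(\gamma<0).$$
Hence $\delta_j\le C_1\delta\varphi(y)$, which proves the proposition.

\bigskip\noindent\textbf{Proof of Proposition 2}

We may suppose that $\zeta\le1/32$. Fix $x$, and put $t_x:=-\ln\bar F(x)\in[0,\infty]$ and $z:=m\bar F(x)$. Then $Q_F(t)\le x$ if and only if $t\le t_x$.

Suppose that $\zeta w(t)\le1$ and that exactly one of $\widetilde Q(t)\le x$ and $Q_F(t)\le x$ holds. The hypothesis gives $|t-t_x|\le\zeta w(t)\le1$, so $w(t)\le e\,w(t_x)$ and $e^{-t}\le e\bar F(x)$. The probability that $Z$ is such a $t$ is therefore at most $2e^2\zeta(z+1)/m$. Also $\mathbb P(\zeta w(Z)>1)=\zeta/m$. It follows that
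$$m|\widetilde F(x)-F(x)|\le16\zeta(z+1),\qquad\max\{\widetilde F(x),F(x)\}\le1-\frac{z-1}{2m}.$$
Since $z>1$ forces $m\ge2$, the mean value theorem yields
$$|\widetilde F^m(x)-F^m(x)|\le16\zeta(z+1)\min\{1,e^{-(z-1)/4}\}\le C\zeta.$$

\bigskip\noindent\textbf{Proof of Theorem 1}

\emph{Step 1: the maps.} Put $a:=R^\gamma$ for $\mathcal S_\gamma$ and $a:=2$ for $\mathcal H$. For $\tau\ge0$ define
$$T_\tau x:=(a+\tau)x+1,\quad x_0:=0\quad\text{if }a\le1;\qquad T_\tau x:=(a+\tau)x,\quad x_0:=\frac1{a-1}\quad\text{if }a>1.$$
In both cases $T_0x_0=x_0+1$. For $j\in\mathbb Z$ let $g_j:=a^{-j}\,\partial_\tau(T_\tau^jx_0)|_{\tau=0}$. If $a>1$, then $g_j=jx_0/a$. If $a\le1$, then $g_0=g_1=0$ and
$$g_j=a^{-j}\sum_{i=1}^{j-1}ia^{i-1},\qquad g_{-j}=\sum_{i=1}^jia^{j-i-1}\le j^2/a\qquad(j\ge1).$$
In particular, $g_j=j(j-1)/2$ for all $j$ when $a=1$. Because $R\ge2$ and $Ra^2>1$, these formulas give
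\begin{equation}\label{g}
g_{k+d-1}\ge c\,q(k+1),\qquad\sum_{j\ge d-1}R^{d-1-j}g_j^2\le C,\qquad|g_j|\le CR^{-\rho(j+1)}\quad(j\le d-2).
\end{equation}
For $\mathcal S_0$ and $\mathcal H$ the constants are free of $R$, since $g_j$ is then a fixed polynomial in $j$ that vanishes for $0\le j\le d-2$.

\emph{Step 2: the two distributions.} With a small constant $c_0$ to be chosen, put
$$\theta:=c_0\min\left\{\sqrt{\frac m{nR^k}},\left(\frac{R^{k+d}}m\right)^\rho\right\},\qquad p_j:=\frac{R^{k+d-1-j}}{4m}.$$
Let $\omega>0$. All limits below are taken as $\omega\to0$ with everything else fixed. Let $Y$ have density $\cos^2(\pi y/2)$ on $[-1,1]$. For $\tau\in\{0,\theta\omega\}$, let $A_j^\tau$ be the law of $T_\tau^j(x_0+\omega Y)$ and let $B_j^\tau$ be the law of $T_\tau^j(x_0+1/2+Y/4)$. For small $\omega$ and each $\tau$, the supports are disjoint and are ordered from left to right as $\dots,A_j^\tau,B_j^\tau,A_{j+1}^\tau,\dots$. Set
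$$\nu_\tau:=\sum_{j\in\mathbb Z}p_j(A_j^\tau+B_j^\tau),\qquad V_\tau(x):=\nu_\tau((x,\infty)).$$
Then $V_\tau(T_\tau x)=V_\tau(x)/R$. So $e^{-V_\tau}$ is max-semistable with ratio $R$, and its map is admissible for the class because $a+\tau\ge a$.

From now on $\tau=\theta\omega$. Fix $j$. By Scheff\'e's lemma, $B_j^\tau\to B_j^0$ in total variation. The change of variable $x\mapsto(x-T_0^jx_0)/(a^j\omega)$ carries $A_j^0$ to the law of $Y$. It carries $A_j^\tau$ to the law of
\begin{equation}\label{shift}
(1+o(1))Y+\theta g_j+o(1),
\end{equation}
which converges in total variation to the law of $Y+\theta g_j$.

The set $\mathcal I:=\{j\le d-2:\ g_j\ne0,\ p_j<1\}$ is finite. Let $\nu'$ be $\nu_\tau$ with $A_j^\tau$ replaced by $A_j^0$ for each $j\in\mathcal I$, and put $V'(x):=\nu'((x,\infty))$. For small $\omega$ the replacement preserves the order of the supports. Define
$$\bar F_0:=\min(V_0,1),\qquad\bar F_1:=\min(V',1).$$
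In the case described at the end of Remark 2 we have $p_{-1}\ge1$, so $\mathcal I$ is empty.

\emph{Step 3: both belong to the class.} This is clear for $F_0$. We compare $F_1$ with $W=\min(V_\tau,1)$. The functions $V'$ and $V_\tau$ agree except on the smallest intervals containing the supports of both $A_j^0$ and $A_j^\tau$, $j\in\mathcal I$. On such an interval both functions are at least $p_j$, because $B_j^\tau$ lies to the right. They differ there by at most $p_j(\theta|g_j|+o(1))$, by \eqref{shift} and since the density of $Y$ is at most 1. Hence on this interval
$$|\ln\bar F_1-\ln W|\le\theta|g_j|+o(1),\qquad KW^\rho\ge Kp_j^\rho=K\left(\frac{R^{k+d}}{4m}\right)^\rho R^{-\rho(j+1)}.$$
By the last bound in \eqref{g}, Assumption 1 holds when $c_0$ is small enough and then $\omega$ is small enough.

\emph{Step 4: the samples are hard to distinguish.} Let $h^2$ denote the squared Hellinger distance $\int(\sqrt{f_0}-\sqrt{f_1})^2$. The square root of the density of $Y$ is Lipschitz, and its derivative has squared $L^2$ norm $\pi^2/4$. So the laws of $Y$ and $Y+z$ satisfy $h^2\le\pi^2z^2/4$.

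The distributions $F_0$ and $F_1$ consist of the rightmost unit of mass of $\nu_0$ and $\nu'$. They are therefore mixtures of corresponding components with the same weights, and the leftmost component may be cut at the same quantile in both. The components with $j\ge d-1$ have total mass at most $4p_{d-1}=R^k/m\le1$, so they are kept whole. An $A_j$ with $p_j\ge1$ is discarded entirely.

Consequently, a retained pair of $A$-components with $j\le d-2$ is either identical or has $g_j=0$. For these pairs, and for every pair of $B$-components, the total variation distance tends to zero. This remains true for the cut pair, since restricting two continuous laws to their upper parts of equal mass at most doubles the total variation norm of their difference. Joint convexity of $h^2$, dominated convergence and \eqref{g} now give
$$\limsup_{\omega\to0}h^2(F_0,F_1)\le\frac{\pi^2\theta^2}4\sum_{j\ge d-1}p_jg_j^2\le C\theta^2\frac{R^k}m\le\frac{Cc_0^2}n.$$
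Thus $nh^2(F_0,F_1)\le1/4$ for small $c_0$ and $\omega$. The total variation distance between the laws of the two samples is at most $\{nh^2(F_0,F_1)\}^{1/2}\le1/2$.

\emph{Step 5: the SMDs differ.} Take $j=k+d-1$ and $x=T_0^jx_0$, so that $p_j=1/(4m)$. For small $\omega$,
$$4m\bar F_0(x)=\frac12+1+\frac2{R-1},\qquad4m\bar F_1(x)=A_j^\tau((x,\infty))+1+\frac2{R-1}.$$
Both right-hand sides are at most 4. By \eqref{shift},
$$A_j^\tau((x,\infty))\to\mathbb P(Y>-\theta g_j)\ge\frac12+\frac12\min(1,\theta g_j).$$
The derivative of $z^m$ is at least $1/e$ on $[1-1/m,1]$. Hence, for small $\omega$,
$$F_0^m(x)-F_1^m(x)\ge\frac{\min(1,\theta g_j)}{9e}.$$
By Step 4 and Le Cam's two-point inequality, every estimator has an expected error at $x$ of at least a quarter of this difference under $F_0$ or under $F_1$. The first bound in \eqref{g} completes the proof.

\bigskip\noindent\textbf{Proof of Theorem 2}

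\emph{Step 1: the empirical quantiles.} We may write $X_i=Q_F(Z_i)$ with independent standard exponential $Z_i$. Then $Q_n=Q_F\circ\Gamma$, where $\Gamma(t):=Z_{(\lceil n(1-e^{-t})\rceil)}$. Let $0<t\le\ln n$ and $N:=\lfloor ne^{-t}\rfloor\ge ne^{-t}/2$. By R\'enyi's representation, $\Gamma(t)=\sum_{i=N+1}^nZ_i'/i$ with independent standard exponential $Z_i'$. Its variance is at most $1/N$. Its mean and $t$ both lie in $[\ln\{n/(N+1)\},\ln(n/N)]$, so they differ by at most $1/N$. Doob's inequality therefore gives
\begin{equation}\label{doob}
\mathbb ED(y)\le5\sqrt{e^y/n}\quad\text{for }0<y\le\ln n,\qquad\text{where }D(y):=\sup_{0<t\le y}|\Gamma(t)-t|.
\end{equation}
For $m<n$ put
$$D_m^*:=\sqrt{m/n}+\sup_{0<t\le\ln n}\frac{|\Gamma(t)-t|}{w(t)}.$$
The supremum is at most $\sum_{i\ge0}e^{-i}D(\min\{\ln m+i+1,\ln n\})$, so $\mathbb ED_m^*\le C\sqrt{m/n}$. If $D_m^*w(t)\le1$, then $e^t\le\sqrt{mn}\le n$. Proposition 2 therefore applies to $Q_n$ with $\zeta=D_m^*$.

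This proves the assertion about $F_n^m$, which is trivial for $m\ge n$. It also settles the case $\varepsilon>\varepsilon_0$, since then $\widetilde F=F_n$ and $\psi_n(m)\ge\varepsilon_0$ for $m>m_*$.

\emph{Step 2: the remainder.} From now on $\varepsilon\le\varepsilon_0<1$, so that $u=\rho^{-1}\ln(1/\varepsilon)-1$. Put $\chi:=2Ke^{-\rho(u-6)}=2Ke^{7\rho}\varepsilon$. We fix $\varepsilon_0(\rho,K)$ so small that $u-6>K$, $\chi\le1$ and $v+3\le\ln n$. We claim that
\begin{equation}\label{bias}
Q_F(t)\in Q\langle t,\chi\rangle\quad(t\ge u-5),\qquad Q(t)\in Q_F\langle t,\chi\rangle\quad(t\ge u-4).
\end{equation}
The second relation follows from the first, applied at $t\pm\chi$. To prove the first, put $L:=-\ln W$. Assumption 1 says that $-\ln\bar F$ lies between $L-Ke^{-\rho L}$ and $L+Ke^{-\rho L}$. At $x=Q(t+\chi)$ we have $L(x)\ge t+\chi$, so $-\ln\bar F(x)\ge t$ and $Q_F(t)\le x$. For $x<Q(t-\chi)$ we have $0\le L(x)<t-\chi$, and convexity gives
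$$-\ln\bar F(x)\le\max\{K,\ t-\chi+Ke^{-\rho(t-\chi)}\}<t.$$
Thus $Q_F(t)>x$, and \eqref{bias} follows.

\emph{Step 3: the fitted map is an approximate symmetry of $Q$.} Put $\xi:=\chi+D(v+3)+1/n$. By \eqref{doob} and $1\le m_*=n\varepsilon^2$, we have $\mathbb E\xi\le C\varepsilon$. Suppose in this step and the next that $\xi\le1/6$. From \eqref{bias},
\begin{equation}\label{emp}
Q_n(t)\in Q\langle t,\xi\rangle\quad(u-4\le t\le v+3),\qquad Q(t)\in Q_n\langle t,\xi\rangle\quad(u-3\le t\le v+2).
\end{equation}
Choose a grid point $s$ with $|s-\ell|\le1/n$. For $t$ in the range of \eqref{fit}, whose upper end is $v-\Lambda+1$,
$$TQ_n(t)\in Q\langle t+\ell,\xi\rangle\subset Q_n\langle t+\ell,2\xi\rangle\subset Q_n\langle t+s,3\xi\rangle.$$
Hence \eqref{fit} has a solution, and $\widehat\eta\le4\xi$. For $t$ in the range of \eqref{sym}, relations \eqref{fit} and \eqref{emp} give
$$\widehat\Phi Q(t)\le\widehat\Phi Q_n(t+\xi)\le Q_n(t+\widehat s+5\xi)\le Q(t+\widehat s+6\xi).$$
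The matching lower bound follows in the same way. So $(\widehat\Phi,\widehat s)$ satisfies \eqref{sym} with $\delta=6\xi$.

\emph{Step 4: iteration.} Let $t>v$ and $J_t:=1+(t-v)/\Lambda$. Write $t=t_0+k\widehat s$ with $t_0\in(v-\widehat s,v]$, so that $k\le2J_t$. For $0\le i\le k$ put $t_i:=t_0+i\widehat s$ and $y_i:=(t_i+1-u)/\Lambda$. Since $\Lambda\ge\ln2$ and $\widehat s\ge\Lambda/2$,
$$t_i-1\ge u,\qquad1\le y_i\le J_t+5-(k-i)/2.$$
Define $\eta_0:=\xi$ and $\eta_{i+1}:=\eta_i+6C_1\xi\varphi(y_i)$. In each of the three cases for $\varphi$, the last display and $k\le2J_t$ give $\eta_k\le C\xi q(J_t)$.

Suppose that $\eta_k\le1$. We show by induction that $\widetilde Q(t_i)\in Q\langle t_i,\eta_i\rangle$. For $i=0$ this is \eqref{emp}. If it holds for some $i<k$, then $\widetilde Q(t_{i+1})$ lies between $\widehat\Phi Q(t_i-\eta_i)$ and $\widehat\Phi Q(t_i+\eta_i)$. Both arguments belong to $[u,u+y_i\Lambda]$, so Proposition 1 gives the claim for $i+1$.

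Combining the case $i=k$ with \eqref{bias}, we find a constant $C_2\ge6$ such that
\begin{equation}\label{far}
\widetilde Q(t)\in Q_F\langle t,C_2\xi q(J_t)\rangle\quad\text{whenever }t>v\text{ and }C_2\xi q(J_t)\le1.
\end{equation}
The last condition implies $\xi\le1/6$, so \eqref{far} holds for every sample.

\emph{Step 5: conclusion.} There is a constant $C_3\ge1$ such that $q(y+y')\le C_3q(y)R^{y'}$ for $y\ge1$ and $y'\ge0$. Recall also that $\widetilde Q(t)=Q_F(\Gamma(t))$ for $t\le v$.

Let $m>m_*$. Then $q(J_t)\le C_3q(J)w(t)$ for $t>v$, and $|\Gamma(t)-t|\le\xi$ for $t\le v$. By \eqref{far}, Proposition 2 applies with $\zeta=C_2C_3\xi q(J)$. The risk is at most $C\varepsilon q(J)$, and it is also at most 1.

Let $m\le m_*$. Then $q(J_t)\le C_3e^{t-v}=C_3(m/m_*)w(t)$ for $t>v$. Proposition 2 applies with $\zeta=D_m^*+C_2C_3\xi m/m_*$. Since $\varepsilon m/m_*\le\varepsilon\sqrt{m/m_*}=\sqrt{m/n}$, the risk is at most $C\sqrt{m/n}$.

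\bigskip\noindent\textbf{Proof of Corollary 1}

The upper bounds follow from Theorem 2, because $\psi_n$ is nondecreasing. For the lower bounds, note that $m_*\ge1$ and $(R^d/m_*)^\rho\ge\varepsilon=\sqrt{m_*/n}$. If $m\le m_*$, Theorem 1 with $k=0$ gives $\Delta_n(m)\ge c\sqrt{m/n}$.

If $m>m_*$, take $k=\lfloor J\rfloor-1$. Then $m_*R^k\le m<m_*R^{k+1}$ and $q(k+1)\ge c\,q(J)$, so Theorem 1 gives $\Delta_n(m)\ge cR^{-\rho}\psi_n(m)$. The integer $m':=\lceil m_*R^k\rceil$ satisfies $m'\le m$ and $m'\le2m_*R^k$. Theorem 1 with the same $k$ gives $\Delta_n(m')\ge c2^{-\rho}\psi_n(m)$.

\bigskip\noindent\textbf{Proof of Corollary 2}

Theorem 1 with $m=n$ and $k=0$ gives $\Delta_n(n)\ge c\min\{1,(R^d/n)^\rho\}$, which proves necessity. Conversely, if $n/R^d\to\infty$, then $\varepsilon\to0$. At $m=n$ we have $J\le1+2\log_2(1/\varepsilon)$, so Theorem 2 gives $\Delta_n(n)\le C\varepsilon J^2\to0$.

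Finally, $n\le R^3$ implies $m_*=n$ for $\mathcal S_0$. The last assertion then follows from Corollary 1 and the bound for $F_n^m$ in Theorem 2.

\end{document}
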